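# Federated Averaging Langevin Dynamics: the exact order of the bias, with and without control variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two local-update samplers for Bayesian federated learning: FALD and its variance-reduced version VR-FALD⋆. Let $h$ be the mean physical time between two communications. For shared noise, Plassier, Durmus and Moulines bounded the squared Wasserstein bias that local steps cause in VR-FALD⋆ by a multiple of $h^2d$. We show that its worst-case order is $\min\{h^3d,h^4d^2\}$. The number of communication rounds for accuracy $\varepsilon$ drops from $\tilde O(\sqrt d/\varepsilon)$ to $\tilde O(\min\{d^{1/3}\varepsilon^{-2/3},d^{1/2}\varepsilon^{-1/2}\})$. For independent noises, we show that both algorithms track the posterior of a smoothed potential, and that $\tilde O(\varepsilon^{-1})$ rounds suffice instead of $\tilde O(\varepsilon^{-2})$. The upper bounds allow stochastic gradients and need no third derivative. For exact gradients we prove matching lower bounds on the bias.

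## 1 Introduction

In federated learning, several clients fit one model without pooling their data. Communication is usually the scarce resource, so each client takes many local steps between two exchanges with the server (McMahan et al., 2017). These steps pull the clients apart, and control variates were introduced to limit this drift (Karimireddy et al., 2020).

Uncertainty quantification calls for samples from the posterior rather than a minimizer. Deng et al. (2021) proposed Federated Averaging Langevin Dynamics (FALD) for this task. Plassier, Durmus and Moulines (2023), hereafter PDM, analysed a randomized version and introduced VR-FALD⋆. Both analyses charge the whole distance between the clients to the error of their average. We show that much of this distance cancels over time, and we determine what remains.

**Contributions.** Below, $b$ is the number of clients, $\gamma$ is the step size, and $\theta\in[0,1)$ measures the noise that clients do not share.

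- For VR-FALD⋆ with shared noise, we replace the term $h^2d/b$ of PDM by $\min\{h^3d,h^4d^2\}/b$.
- For both algorithms, we replace the term $\theta hd$ by $\theta h^2d+\theta hd\min\{1,b\theta h\}$.
- Our bounds are explicit in the condition number and do not require a Lipschitz Hessian.
- We prove matching lower bounds. For exact gradients and fixed conditioning, they give the worst-case bias of FALD for every noise correlation, and that of VR-FALD⋆ for shared noise and for large $b\theta$.

**Related works.** Federated Hamiltonian Monte Carlo needs $\tilde O(\sqrt d/\varepsilon)$ rounds (Liang et al., 2024). The best rate we know for a local-update sampler is that of Liang et al. (2026). Their drift-corrected Hamiltonian method uses $\tilde O(d^{1/3}\varepsilon^{-2/3})$ rounds and $\tilde O(d^{2/3}\varepsilon^{-4/3})$ exact gradients. We show that the unmodified VR-FALD⋆ attains this number of rounds with stochastic gradients, and needs fewer rounds when $\varepsilon\ll1/d$. With exact gradients it needs only $\tilde O(\sqrt d/\varepsilon)$ of them.

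Centralized samplers with subpolynomially many exact gradient queries (OpenAI, 2026; Guo et al., 2026) can be run with one round per query. They need asymptotically fewer rounds in total variation. Our subject is the local-update algorithms, and our lower bounds concern only FALD and VR-FALD⋆.

Pedrotti and Whalley (2026) proved that the unadjusted Langevin algorithm has first-order bias without a Lipschitz Hessian. We use their theorem. We also use their method of subtracting a corrector from a synchronous coupling, which builds on Gordin (1969) and Kipnis and Varadhan (1986). Chen et al. (2026) apply correctors to midpoint schemes, where the rate $d^{1/3}\varepsilon^{-2/3}$ for $\varepsilon\ge1/d$ also appears.

In optimization, the bias caused by local noise was studied by Woodworth et al. (2020), Glasgow et al. (2022) and Mangold et al. (2024). Our piecewise quadratic example comes from the first two of these works.

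**Notation and Convention.** For $x=(x^1,\dots,x^b)\in(\mathbb R^d)^b$, set $\bar x=b^{-1}\sum_ix^i$ and $x^\perp=(x^i-\bar x)_i$. We use the inner product $\langle x,y\rangle=b^{-1}\sum_ix^i\cdot y^i$ and identify $x\in\mathbb R^d$ with $(x,\dots,x)$. Thus $\|\cdot\|$ extends the Euclidean norm, and $\|x\|^2=\|\bar x\|^2+\|x^\perp\|^2$. The $L^r$ norm of a random vector is $\|\cdot\|_r$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c>0$ is a sufficiently small universal constant.

## 2 Algorithms and guarantees

The target is $\pi\propto\exp(-b\bar U)$, where $\bar U=b^{-1}\sum_{i=1}^bU^i$ has minimizer $x_\star$.

**Federated Averaging Langevin Dynamics (FALD).** All clients start from the same square integrable $X_0$. At each iteration, client $i$ computes
$$\tilde X^i_{k+1}=X^i_k-\gamma G^i_{k+1}+N^i_{k+1},\qquad N^i_k=\sqrt{2\gamma}\big(\sqrt{\tau/b}\,Z_k+\sqrt{1-\tau}\,Z^i_k\big),$$
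where $G^i_{k+1}=\widehat\nabla U^i_{k+1}(X^i_k)$ is a stochastic gradient, $\tau\in[0,1]$, and $Z_k,Z_k^i$ are standard Gaussian. This is the noise scaling of the supplement of PDM.

Let $B_{k+1}$ be Bernoulli with parameter $p\in(0,1]$. If $B_{k+1}=1$, every $X^i_{k+1}$ is set to $b^{-1}\sum_j\tilde X^j_{k+1}$. Otherwise $X^i_{k+1}=\tilde X^i_{k+1}$. All sources of randomness are independent, and $\mu_k$ denotes the law of $\bar X_k$.

**A1.** Each $U^i$ is $m$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/m$.

**A2.** The errors $\eta^i_k=\widehat\nabla U^i_k-\nabla U^i$ are centered, square integrable, independent over $(i,k)$ and identically distributed in $k$. Moreover, $\mathbb E\|\eta^i_k(x)-\eta^i_k(y)\|^2\le\omega\|x-y\|^2$.

The assumption of PDM that stochastic gradients are $\hat L$-Lipschitz in mean square gives the last inequality with $\omega=\hat L^2$. As in PDM, let
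$$\mathsf H=\frac1b\sum_i\|\nabla U^i(x_\star)\|^2,\qquad \mathsf V_\pi=\int\mathbb E\Big\|\frac1b\sum_i\eta^i_1(x)\Big\|^2\pi(\mathrm dx).$$
We also set
$$h=\gamma/p,\qquad\theta=(1-\tau)(1-1/b),\qquad\lambda=1/b+(1-p)Lh,\qquad\rho=1-\gamma m/8,$$
$$\mathsf I=\mathbb E\|X_0-x_\star\|^2+d/m,\qquad\mathsf J=\kappa Ld\,(\gamma^2/b+\theta h^2),\qquad\mathsf S=\kappa\theta hd\min\{1,Lb\theta h\}.$$
Finally, let $T=\gamma\theta A$, where $\mathbb P(A=n)=p(1-p)^n$ for $n\ge0$, and let $Z$ be an independent standard Gaussian vector. The *smoothed potential* and its posterior are
$$\tilde U(x)=\mathbb E\,\bar U(x+\sqrt{2T}Z),\qquad\tilde\pi\propto\exp(-b\tilde U).$$

**Theorem 1.** *Assume A1, A2, $Lh\le c$ and $\gamma\omega\le cm$. Then FALD satisfies, for all $k$,*
$$W_2^2(\mu_k,\pi)\lesssim\rho^k\mathsf I+\mathsf J+\mathsf S+(1-p)\kappa h^2\Big(\mathsf H+\frac{Ld}b\Big)+\frac{\gamma\lambda}m\big(b\mathsf V_\pi+\omega\theta hd\big).$$
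*With exact gradients, the same bound without $\mathsf S$ holds for $W_2^2(\mu_k,\tilde\pi)$.*

Theorem 1 of PDM contains the term $\theta hd$. Here every term involving $\theta$ is of second order in $h$.

One term needs a comment. Our bound contains $(1-p)\kappa\gamma h\,b\mathsf V_\pi$, whereas the corresponding term of PDM has no factor $b$. Their proof identifies the average of the clients' variances with the variance of the average. Remark 10 shows that the factor cannot be dropped.

**FALD with control variates.** VR-FALD⋆ keeps a reference point, with $Y_0=X_0$. Let $B^Y_{k+1}$ be an independent Bernoulli variable with parameter $q\in(0,p]$. Set $Y_{k+1}=\bar X_k$ if $B^Y_{k+1}=1$, and $Y_{k+1}=Y_k$ otherwise. The local gradient becomes
$$G^i_{k+1}=\widehat\nabla U^i_{k+1}(X^i_k)-\widehat\nabla U^i_{k+1}(Y_k)+\nabla\bar U(Y_k).$$
Let $h_q=\gamma/q$ and $g^i=\nabla U^i-\nabla\bar U$. Let $\zeta$ be the Lipschitz constant of $g=(g^i)_i:\mathbb R^d\to(\mathbb R^d)^b$. Under A1, $\zeta\le L$.

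**Theorem 2.** *Assume A1, A2, $Lh_q\le c$ and $\gamma\omega\le cm$. Then VR-FALD⋆ satisfies, for all $k$,*
$$W_2^2(\mu_k,\pi)\lesssim\rho^k\mathsf I+\mathsf J+\mathsf S+(1-p)\kappa\zeta^2h^2h_q\frac db+\frac{\gamma\lambda\omega d}m\Big(\frac{h_q}b+\theta h\Big).$$

The drift term gains a factor $h_q$ over Theorem 3 of PDM. With shared noise, another order is available.

**Theorem 3.** *Under the assumptions of Theorem 2, if $\tau=1$, then*
$$W_2^2(\mu_k,\pi)\lesssim\rho^k\mathsf I+\kappa^4L\gamma^2\frac db+\kappa^3L^3h_q^4\frac{d^2}b+\frac{\gamma\lambda\omega h_qd}{mb}.$$

**Lower bounding the bias.** Fix $m=1/2$ and $L=2$, and use exact gradients. Let $\mathrm{Bias}^2$ be the supremum of $\limsup_kW_2^2(\mu_k,\pi)$ over all potentials that satisfy A1 and have heterogeneity at most $\mathsf H$. For VR-FALD⋆ we put no constraint on the heterogeneity.

**Theorem 4.** *Let $b\ge4$ be even, $d\ge2$, $q=p\le1/2$ and $h\le c$.*

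1. *For FALD and every $\tau$, $\ \mathrm{Bias}^2\asymp h^2(\mathsf H+d/b)+\theta hd\min\{1,b\theta h\}$.*
2. *For VR-FALD⋆ with $\tau=1$, $\ \mathrm{Bias}^2\asymp\big(\gamma^2d+\min\{h^3d,h^4d^2\}\big)/b$.*
3. *For VR-FALD⋆ with $b\theta\ge1/c$, $\ \mathrm{Bias}^2\asymp\theta hd\min\{1,b\theta h\}$.*

PDM proved a lower bound $\gamma^2\mathsf H$ for FALD with two local steps.

**Complexity and Communication costs.** We ask for the scale-free accuracy $\sqrt{bm}\,W_2(\mu_k,\pi)\le\varepsilon\le1$ and take $q=p$. The transient term requires $\tilde O(1/(\gamma m))$ iterations, hence $\tilde O(1/(hm))$ rounds in expectation. As in Scenario A of PDM, we first fix $h$ and then take $\gamma$ small.

After multiplication by $bm$, the terms that do not vanish with $\gamma$ are at most of order

- $(Lh)^2\{b\mathsf H/L+(1+b\theta)^2d\}$ in Theorem 1;
- $(Lh)^2b\theta(1+b\theta)d+(Lh)^3(\zeta/L)^2d$ in Theorem 2;
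- $\kappa^2(Lh)^4d^2$ in Theorem 3.

In particular, for VR-FALD⋆ with $\tau=1$ the number of rounds is
$$\tilde O\Big(\kappa+\min\big\{\kappa(\zeta/L)^{2/3}d^{1/3}\varepsilon^{-2/3},\ \kappa^{3/2}d^{1/2}\varepsilon^{-1/2}\big\}\Big).$$
For fixed $m$ and $L$, and up to logarithms, the numbers of rounds compare as follows.

| | From the bounds of PDM | This paper |
|---|---|---|
| FALD, $\tau=1$ | $\sqrt{d+b\mathsf H}/\varepsilon$ | same |
| FALD, $\tau=0$ | $bd/\varepsilon^2+\sqrt{b\mathsf H}/\varepsilon$ | $(b\sqrt d+\sqrt{b\mathsf H})/\varepsilon$ |
| VR-FALD⋆, $\tau=0$ | $bd/\varepsilon^2$ | $b\sqrt d/\varepsilon$ |
| VR-FALD⋆, $\tau=1$ | $\sqrt d/\varepsilon$ | $\min\{d^{1/3}\varepsilon^{-2/3},\,d^{1/2}\varepsilon^{-1/2}\}$ |

In the last row, exact gradients allow $\gamma$ of order $\varepsilon/\sqrt d$. Each client then evaluates $\tilde O(\sqrt d/\varepsilon)$ gradients.

## 3 Proofs outline

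**Synchronous coupling with an offset.** We compare $X_k$ with $R_k+D_k$. Here $R$ is a centralized Langevin chain, and $D$ is an explicit model of the disagreement between clients. The offset perturbs the drift of the average by a term $\phi_k$. Proposition 7 shows that only time averages of $\phi_k$ matter.

**Private noise.** For Theorems 1 and 2, $D_k$ is the private noise accumulated since the last communication. It is independent of $R$. If $R$ is run on $\tilde U$, then $\phi_k$ is centered and decorrelates at each communication. Lemma 5 compares $\tilde\pi$ with $\pi$.

**Stale control variates.** For Theorem 3, $D_k$ is the accumulated error of the control variates, of size $h^{3/2}\sqrt d$. By reversibility, the leading part of the conditional mean of $\phi_k$ is the gradient of a function of size $h^2d$. A spectral argument turns this into a bound on time averages.

## 4 Conclusion

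Control variates raise the order of the local-step bias of federated Langevin dynamics, in addition to removing its dependence on $\mathsf H$. Private noise acts mainly by smoothing the potential. We have not determined the optimal dependence on $\kappa$, the optimal stochastic gradient terms, or the exact bias of VR-FALD⋆ when $0<b\theta<1/c$.

---

# Supplementary Materials

## 5 General scheme and technical results

**Reduction to smooth potentials.** Convolve each $U^i$ with $\mathrm N(0,s\mathrm I_d)$ and keep the errors $\eta_k^i$. This preserves $m,L,\omega$ and does not increase $\zeta$. As $s\to0$, the potentials and their gradients converge uniformly. Hence $\mu_k,\pi,\tilde\pi$ converge in $W_2$, and $\mathsf H,\mathsf V_\pi,\mathsf I$ converge. In Sections 5 and 6 we may therefore assume that the $U^i$ are smooth, with bounded derivatives of every order $\ge2$.

**Problem statement.** The function $\mathcal U(x)=b^{-1}\sum_iU^i(x^i)$ is $m$-strongly convex and $L$-smooth for our inner product, with gradient $\nabla\mathcal U(x)=(\nabla U^i(x^i))_i$. Write $\eta_k(x)=(\eta_k^i(x^i))_i$. Both algorithms use
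$$G_{k+1}=\nabla\mathcal U(X_k)-C_k+\xi_k.$$
For FALD, $C_k=0$ and $\xi_k=\eta_{k+1}(X_k)$. For VR-FALD⋆, $C_k=g(Y_k)$ and $\xi_k=\eta_{k+1}(X_k)-\eta_{k+1}(Y_k)$. In both cases $\bar C_k=0$.

The Gaussian vectors $\bar N_k$ and $N_k^\perp$ are independent. The first has covariance $(2\gamma/b)\mathrm I_d$, and each component of the second has covariance $2\gamma\theta\,\mathrm I_d$. Extend all driving sequences to $k\in\mathbb Z$, and write $\bar N_{k+1}=\sqrt{2/b}\,(\mathsf W_{(k+1)\gamma}-\mathsf W_{k\gamma})$ for a two-sided Brownian motion $\mathsf W$.

Let $\mathcal G_k$ be generated by $X_0$, the *whole* path $\mathsf W$, and $(B_j,B^Y_j,N_j^\perp,\eta_j)_{j\le k}$. We call $B$ and $B^Y$ the clocks, and set
$$s_k=\max\{j\le k:B_j=1\},\qquad t_k=\max\{j<k:B^Y_{j+1}=1\}.$$

Let $R$ and $\mathsf X$ be the stationary solutions of
$$R_{k+1}=R_k-\gamma\nabla\tilde U(R_k)+\bar N_{k+1},\qquad\mathrm d\mathsf X_t=-\nabla\tilde U(\mathsf X_t)\,\mathrm dt+\sqrt{2/b}\,\mathrm d\mathsf W_t.$$
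Both dynamics are contractions. The solutions are therefore obtained by sending the starting time to $-\infty$, and they are jointly stationary functions of $\mathsf W$. We have $\mathsf X_t\sim\tilde\pi$.

### 5.1 General supporting lemmas

Let $\nu\propto e^{-V}$, where $V$ is smooth with derivatives of polynomial growth and $\alpha\mathrm I\preceq\nabla^2V\preceq\beta\mathrm I$. We use the Talagrand and Brascamp–Lieb inequalities (see Bakry et al., 2014):
$$W_2^2(\mu,\nu)\le\frac2\alpha\mathrm{KL}(\mu|\nu),\qquad\mathrm{Var}_\nu F\le\int\nabla F^\top(\nabla^2V)^{-1}\nabla F\,\mathrm d\nu.$$
For a smooth vector field $f$ with bounded Jacobian, two integrations by parts give
$$\int(\operatorname{div}f-f\cdot\nabla V)^2\mathrm d\nu=\int\big\{\operatorname{tr}[(\nabla f)^2]+f^\top\nabla^2Vf\big\}\mathrm d\nu.\tag{1}$$

We also use Pedrotti and Whalley (2026, Theorem 1 and Eq. (6)). Run the Langevin diffusion of $\nu$ and its Euler scheme with step $s\le1/\beta$, with the same Brownian motion and the same starting point of law $\nu$. Then the limit superior of their $L^2$ distance at grid times is at most $6s\beta\sqrt{d/\alpha}$. Taking $V=b\tilde U$ and $s=\gamma/b$, contraction and joint stationarity give
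$$\|R_k-\mathsf X_{k\gamma}\|_2^2\le36\,\kappa L\gamma^2d/b.\tag{2}$$

**Lemma 5.** $W_2^2(\tilde\pi,\pi)\le48\,\mathsf S$.

*Proof.* Let $V=b\bar U$, $\alpha=bm$, $\beta=bL$ and $Q_tV(x)=\mathbb EV(x+\sqrt{2t}Z)$. We have $\mathbb ET\le\theta h$ and $T_2:=\mathbb ET^2\le2\theta^2h^2$. For $s\in[0,1]$, define
$$V_s=\mathbb E[Q_{sT}V],\qquad F_s=\mathbb E[T\,Q_{sT}V],\qquad\pi_s\propto e^{-V_s}.$$
Then $\pi_0=\pi$, $\pi_1=\tilde\pi$ and $\partial_sV_s=\Delta F_s\in[0,\beta\theta hd]$. Thus $\mathrm{KL}(\tilde\pi|\pi)\le\beta\theta hd$, and Talagrand's inequality gives $W_2^2\le2\kappa\theta hd$. This settles the case $\beta\theta h\ge1$.

Assume now $\beta\theta h\le1$. Since $\partial_sV_s$ and $\partial_s^2V_s$ are bounded,
$$\mathrm{KL}(\pi_{s'}|\pi_s)=\tfrac12(s'-s)^2\,\mathrm{Var}_{\pi_s}(\Delta F_s)+o\big((s'-s)^2\big)$$
uniformly in $s$. Applying Talagrand's inequality along finer and finer partitions of $[0,1]$ gives
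$$W_2^2(\tilde\pi,\pi)\le\alpha^{-1}\sup_s\mathrm{Var}_{\pi_s}(\Delta F_s).$$

Integration by parts gives $\int\|\nabla V_s\|^2\mathrm d\pi_s\le\beta d$. The variance in $T$ of $\nabla Q_{sT}V(x)$ is at most its mean square distance to $\nabla V(x)$, hence at most $2\beta^2\theta hd$. By Cauchy–Schwarz,
$$\int\|\nabla F_s\|^2\mathrm d\pi_s\le T_2(\beta d+2\beta^2\theta hd)\le3T_2\beta d.$$
Since $\|\nabla^2F_s\|_{\mathrm F}^2\le T_2\beta^2d$, identity (1) with $f=\nabla F_s$ yields
$$\int(\Delta F_s-\nabla V_s\cdot\nabla F_s)^2\mathrm d\pi_s\le4T_2\beta^2d.$$

The block matrix $\mathbb E[(1,T)^\top(1,T)\otimes\nabla^2Q_{sT}V]$ is positive semidefinite. Its Schur complement shows that $\nabla^2F_s(\nabla^2V_s)^{-1}\nabla^2F_s\preceq T_2\beta\mathrm I$. The gradient of $\nabla V_s\cdot\nabla F_s$ is $\nabla^2V_s\nabla F_s+\nabla^2F_s\nabla V_s$, so Brascamp–Lieb gives
$$\mathrm{Var}_{\pi_s}(\nabla V_s\cdot\nabla F_s)\le2\beta\cdot3T_2\beta d+2T_2\beta\cdot\beta d=8T_2\beta^2d.$$
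Hence $\mathrm{Var}_{\pi_s}(\Delta F_s)\le24T_2\beta^2d\le48\theta^2h^2\beta^2d$. ∎

**Lemma 6.** *If $Lh\le1$, then*
$$\mathbb E\|\nabla\tilde U(R_k)\|^2\le\frac{2Ld}b,\qquad\mathbb E\tilde U(R_k)-\bar U(x_\star)\le\frac{2d}b+L\theta hd,\qquad\mathbb E\|R_k-x_\star\|^2\lesssim\frac dm.$$

*Proof.* Smoothness and the stationarity of $\mathbb E\tilde U(R_k)$ give $\gamma(1-\gamma L/2)\,\mathbb E\|\nabla\tilde U(R_k)\|^2\le\gamma Ld/b$. This is the first bound. The stationarity of $\mathbb E\|R_k-x_\star\|^2$ gives
$$\mathbb E\langle\nabla\tilde U(R_k),R_k-x_\star\rangle=d/b+\tfrac\gamma2\mathbb E\|\nabla\tilde U(R_k)\|^2\le2d/b.$$
Convexity and $\tilde U\le\bar U+L\theta hd$ give the second bound. The third follows from $\tilde U\ge\bar U\ge\bar U(x_\star)+\frac m2\|\cdot-x_\star\|^2$. ∎

### 5.2 Derivation of the central estimate

Fix the horizon $k$. For a sequence of random vectors, write
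$$[v]=\gamma m\sum_{j=0}^{k-1}\rho^{k-1-j}\,\mathbb E\|v_j\|^2\le8\sup_j\mathbb E\|v_j\|^2.$$
Suppose that $r\ge\gamma m$ and $\mathbb E\|v_{j+1}\|^2\le(1-r/2)\mathbb E\|v_j\|^2+f_j$ for all $j\ge0$. Then
$$[v]\le\frac{4\gamma m}r\Big(\rho^k\mathbb E\|v_0\|^2+\sum_{j<k}\rho^{k-1-j}f_j\Big).\tag{3}$$
Indeed, $\mathbb E\|v_{j+1}\|^2-\rho\,\mathbb E\|v_j\|^2\le f_j-\frac r4\mathbb E\|v_j\|^2$, and the left side telescopes after weighting by $\rho^{k-1-j}$.

Let $D$ and $\Gamma$ be adapted and square integrable, with $\bar D_j=\bar\Gamma_j=0$ and
$$D_{j+1}=(1-B_{j+1})(D_j-\gamma\Gamma_j+N^\perp_{j+1}).$$
Define
$$e_j=X_j-R_j-D_j,\qquad\delta_j=\nabla\mathcal U(X_j)-\nabla\mathcal U(R_j+D_j),$$
$$\phi_j=\overline{\nabla\mathcal U(R_j+D_j)}-\nabla\tilde U(R_j),\qquad v_j=\nabla\mathcal U(R_j+D_j)^\perp-C_j-\Gamma_j.$$
Subtracting the recursions gives
$$\bar e_{j+1}=\bar e_j-\gamma(\bar\delta_j+\phi_j+\bar\xi_j),\qquad e^\perp_{j+1}=(1-B_{j+1})\big(e_j^\perp-\gamma(\delta_j^\perp+v_j+\xi_j^\perp)\big).\tag{4}$$

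**Proposition 7.** *Assume A1, A2 and $Lh\le c$. Suppose that*
$$\gamma\phi_j=(1-\iota\gamma m)\psi_j-\psi_{j+1}+M_j,$$
*where $\iota\in\{0,1\}$, $\psi$ is adapted and $\mathbb R^d$-valued, and $\mathbb E[M_j|\mathcal G_j]=0$. Set*
$$\mathsf P=\kappa\sup_{j\ge0}\mathbb E\|\psi_j\|^2+\frac1{\gamma m}\sup_{j\ge0}\mathbb E\|M_j\|^2,\qquad\mathcal E=\mathbb E\|\bar e_k\|^2+[e]+\kappa[e^\perp]+\frac{[\delta]}{mL}.$$
*Then*
$$\mathcal E\lesssim\rho^k\mathbb E\|e_0\|^2+\mathsf P+(1-p)\kappa h^2[v]+\frac{\gamma\lambda}m[\xi].$$

*Proof.* Let $u_j=\bar e_j-\psi_j$ and $w_j=e_j-u_j=\psi_j+e_j^\perp$. By (4),
$$u_{j+1}=u_j-\gamma(\bar\delta_j-\iota m\psi_j)-M_j-\gamma\bar\xi_j.$$
Strong convexity, co-coercivity and Young's inequality give
$$\langle u_j,\bar\delta_j\rangle=\langle e_j,\delta_j\rangle-\langle w_j,\delta_j\rangle\ge\frac m2\|e_j\|^2+\frac1{4L}\|\delta_j\|^2-L\|w_j\|^2.$$
We also have $\|e_j\|^2\ge\frac12\|u_j\|^2-\|w_j\|^2$ and $2\|u_j\|\|\psi_j\|\le\frac18\|u_j\|^2+8\|w_j\|^2$. Given $\mathcal G_j$, the components of $\xi_j$ are centered and independent, so $\mathbb E\|\bar\xi_j\|^2=\mathbb E\|\xi_j\|^2/b$. For $\gamma L\le1/8$, we obtain
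$$\mathbb E\|u_{j+1}\|^2\le\mathbb E\Big[\rho\|u_j\|^2-\frac{\gamma m}2\|e_j\|^2-\frac\gamma{4L}\|\delta_j\|^2+11\gamma L\|w_j\|^2+2\|M_j\|^2+\frac{2\gamma^2}b\|\xi_j\|^2\Big].$$
Unrolling this inequality gives
$$\mathcal E\lesssim\rho^k\mathbb E\|e_0\|^2+\mathsf P+\kappa[e^\perp]+\frac\gamma{bm}[\xi].\tag{5}$$

For $e^\perp$ we use the usual consensus recursion (Gorbunov et al., 2021; PDM). By (4) and Young's inequality with parameter $p/2$,
$$\mathbb E\|e^\perp_{j+1}\|^2\le\Big(1-\frac p2\Big)\mathbb E\|e_j^\perp\|^2+(1-p)\gamma^2\,\mathbb E\Big[\frac6p\big(\|\delta_j\|^2+\|v_j\|^2\big)+\|\xi_j\|^2\Big].$$
Then (3) gives
$$\kappa[e^\perp]\lesssim Lh\,\rho^k\mathbb E\|e_0\|^2+(Lh)^2\frac{[\delta]}{mL}+(1-p)\kappa\big(h^2[v]+\gamma h[\xi]\big).$$
Insert this in (5). For small $c$, the term in $[\delta]$ is absorbed by $\mathcal E$, which is finite. ∎

### 5.3 A corrector for the private noise

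**Lemma 8.** *Let $Lh\le1$, $\Gamma=0$ and $D_j=\sum_{l=s_j+1}^jN_l^\perp$. Then $\mathbb E\|D_j\|^2\le2\theta hd$, and the decomposition in Proposition 7 holds with $\iota=0$ and $\mathsf P\lesssim\kappa L\theta h^2d$.*

*Proof.* The process $D$ is independent of $\mathsf W$, and each $D_j^i$ has the law of $\sqrt{2T}Z$. This gives the first claim. By the definition of $\tilde U$, it also gives $\mathbb E[\phi_j|\mathsf W]=0$. Bounding the conditional variance by the mean square distance to $\nabla\bar U(R_j)$, we get
$$\mathbb E\|\phi_j\|^2\le\phi_*^2:=2L^2\theta hd.$$

Let $\Omega=\{B_{j+1}=\dots=B_{j+n}=0\}$, which is independent of $\mathcal G_j$. The variable $\mathbb E[\phi_{j+n}1_{\Omega^c}|\mathcal G_j]$ depends only on $\mathsf W$. So, given $\mathsf W$, the centered variable $\mathbb E[\phi_{j+n}|\mathcal G_j]$ has the same variance as $\mathbb E[\phi_{j+n}1_\Omega|\mathcal G_j]$. By Cauchy–Schwarz,
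$$\|\mathbb E[\phi_{j+n}|\mathcal G_j]\|_2\le(1-p)^{n/2}\phi_*.$$

Set $\psi_j=\gamma\sum_{n\ge0}\mathbb E[\phi_{j+n}|\mathcal G_j]$ and $M_j=\psi_{j+1}-\mathbb E[\psi_{j+1}|\mathcal G_j]$. Then $\|\psi_j\|_2\le2h\phi_*$ and $\gamma\phi_j=\psi_j-\psi_{j+1}+M_j$. By stationarity,
$$\mathbb E\|M_j\|^2=\mathbb E\|\psi_j\|^2-\mathbb E\|\psi_j-\gamma\phi_j\|^2\le4\gamma h\phi_*^2.$$
Thus $\mathsf P\le4(1+Lh)h\phi_*^2/m$. ∎

## 6 Main results

### 6.1 Study of FALD

*Proof of Theorem 1.* Take $D$ from Lemma 8, so that $\mathsf P\lesssim\mathsf J$. Lemma 6 gives $\mathbb E\|e_0\|^2\lesssim\mathsf I$. Let $\hat\pi$ be the law of $R_k$. By (2) and Lemma 5, $W_2^2(\hat\pi,\pi)\lesssim\mathsf J+\mathsf S$. Since $\bar e_k=\bar X_k-R_k$,
$$W_2^2(\mu_k,\tilde\pi)\lesssim\mathcal E+\mathsf J,\qquad W_2^2(\mu_k,\pi)\lesssim\mathcal E+\mathsf J+\mathsf S.\tag{6}$$

To bound $v_j$, apply the inequality
$$\|\nabla\mathcal U(x)-\nabla\mathcal U(x_\star)\|^2\le2L\big\{\mathcal U(x)-\mathcal U(x_\star)-\langle\nabla\mathcal U(x_\star),x-x_\star\rangle\big\}$$
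at $x=R_j+D_j$. The linear term has mean zero, because $\nabla\bar U(x_\star)=0$ and $\mathbb ED_j=0$. Moreover $\mathbb E\,\mathcal U(R_j+D_j)=\mathbb E\tilde U(R_j)$. Lemma 6 then gives
$$[v]\lesssim\mathsf H+Ld/b+L^2\theta hd.$$
The last term contributes $\kappa L^2\theta h^3d\le\mathsf J$.

To bound $\xi_j$, note that $\sigma(x)=\|\eta_1(x)\|_2$ is $\sqrt\omega$-Lipschitz on $(\mathbb R^d)^b$, and that $\int\sigma^2\mathrm d\pi=b\mathsf V_\pi$. Since $\mathbb E\|\xi_j\|^2=\mathbb E\,\sigma(R_j+D_j+e_j)^2$,
$$[\xi]\lesssim b\mathsf V_\pi+\omega\big(\mathsf J+\mathsf S+\theta hd+[e]\big).$$
Insert both bounds in Proposition 7. As $\gamma\lambda\omega/m\le2c$, the term in $[e]$ is absorbed. Both claims follow from (6). ∎

### 6.2 Study of VR-FALD⋆

We first specialize Proposition 7 to VR-FALD⋆, for any offset with $\mathbb E\|D_0\|^2\lesssim d/m$. Set
$$o_j=Y_j-R_{t_j},\qquad\chi_j=g(Y_j)-g(R_{t_j}),\qquad\Upsilon_j=g(R_j)-g(R_{t_j})-\Gamma_j.$$
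At each step, with probability $q$ and independently of $\mathcal G_j$, the pair $(o_j,\chi_j)$ is replaced by $(\bar e_j,\,g(\bar X_j)-g(R_j))$. Otherwise it is unchanged. We have
$$\|g(\bar X_j)-g(R_j)\|\le\|\delta_j\|+L\|e_j^\perp\|+2L\|D_j\|.$$
Also $\mathbb E\|o_0\|^2\lesssim\mathsf I$ and $\|\chi_0\|\le L\|o_0\|$. Applying (3) with $r=q$ and using $Lh_q\le1$, we get
$$[o]\lesssim\rho^k\mathsf I+\mathcal E,\qquad[\chi]\lesssim mL(\rho^k\mathsf I+\mathcal E)+L^2[D].$$

The variable $j-t_j$ is geometric with parameter $q$ and independent of $R$. By Lemma 6,
$$\mathbb E\|R_j-R_{t_j}\|^2\lesssim(Lh_q^2+h_q)\,d/b\lesssim h_qd/b.$$
Finally, $\|v_j\|\le L\|D_j\|+\|\Upsilon_j\|+\|\chi_j\|$, and A2 gives
$$\mathbb E\|\xi_j\|^2\le\omega\,\mathbb E\|e_j+D_j+R_j-R_{t_j}-o_j\|^2.$$
In Proposition 7, these bounds produce $\mathcal E$ with a coefficient of order $(Lh)^2+\gamma\lambda\omega/m$, which is absorbed. Therefore
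$$\mathcal E\lesssim\rho^k\mathsf I+\mathsf P+(1-p)\kappa h^2\big([\Upsilon]+L^2[D]\big)+\frac{\gamma\lambda\omega}m\Big(\frac{h_qd}b+[D]\Big).\tag{7}$$

*Proof of Theorem 2.* Take $D$ from Lemma 8. Then $[D]\lesssim\theta hd$, $\mathsf P\lesssim\mathsf J$ and $[\Upsilon]\lesssim\zeta^2h_qd/b$. Combine (7) with (6). ∎

### 6.3 The fourth-order bound

Let $\tau=1$, so that $N^\perp=0$ and $\tilde U=\bar U$. Write $\mathsf x_j=\mathsf X_{j\gamma}$ and choose
$$\Gamma_j=g(\mathsf x_j)-g(\mathsf x_{t_j}),\qquad D_j=-\gamma\sum_{l=s_j}^{j-1}\Gamma_l.$$
All indices that appear in $D_j$ lie in $[n_j,j]$, where $n_j=t_{s_j}$. The variable $j-n_j$ is a sum of two geometric variables, so
$$\mathbb P(j-n_j>n)\lesssim e^{-qn/2}.\tag{8}$$

Multiply space by $\sqrt{bL}$ and time by $L$. We keep the same symbols and return to the original units at the end of the section. Now $L=1$, $m=1/\kappa$, $\pi\propto e^{-\bar U}$, and $\mathsf X$ has generator $\mathcal L=\Delta-\nabla\bar U\cdot\nabla$.

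By reversibility, both vectors $\pm(\mathsf X_t-\mathsf X_0)+\int_0^t\nabla\bar U(\mathsf X_s)\,\mathrm ds$ have law $\mathrm N(0,2t\mathrm I_d)$; this observation goes back to Lyons and Zheng (1988). Hence $\|\mathsf X_t-\mathsf X_0\|_4\lesssim\sqrt{td}$ for all $t$. Define
$$\phi^0_j=\overline{\nabla\mathcal U(\mathsf x_j+D_j)}-\nabla\bar U(\mathsf x_j),\qquad a(x)=\mathbb E[\phi_0^0\,|\,\mathsf x_0=x].$$
Conditioning on the clocks and using (8), we get
$$\|\phi_j^0\|_4\le\|D_j\|_4\lesssim h_q^{3/2}\sqrt d.\tag{9}$$
The next lemma shows that $a$ is of higher order in $h_q$ in a negative Sobolev norm.

**Lemma 9.** *For every smooth compactly supported $f:\mathbb R^d\to\mathbb R^d$,*
$$\Big|\int f\cdot a\,\mathrm d\pi\Big|\lesssim h_q^2d\,\|f\|_{H^1},\qquad\text{where }\|f\|_{H^1}^2=\int\big(\|f\|^2+\|\nabla f\|_{\mathrm F}^2\big)\mathrm d\pi.$$

*Proof.* Normalize $\|f\|_{H^1}=1$. For every $C^1$ function $F$,
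$$\Big|\int f\cdot\nabla F\,\mathrm d\pi\Big|\le\|F\|_{L^2(\pi)},\qquad\|f(\mathsf X_t)-f(\mathsf X_0)\|_2\le\sqrt{2t}.\tag{10}$$
The first bound follows from integration by parts and (1). The second follows from $\mathrm I-e^{t\mathcal L}\preceq-t\mathcal L$.

Condition on the clocks and set $\ell=-\gamma n_0$. By reversibility, we can represent $(\mathsf X_{-t})_{t\ge0}$ as $(\Phi_t(x))_{t\ge0}$. Here $x\sim\pi$, and $\Phi$ is the Langevin flow driven by an independent Brownian motion. Its Jacobian solves $\dot J_t=-\nabla^2\bar U(\Phi_t)J_t$, so $\|J_t\|_{\mathrm{op}}\le1$ and $\|J_t-\mathrm I\|_{\mathrm{op}}\le t$. Below we differentiate in $x$ and apply the first bound of (10) for fixed Brownian motion, then average.

Let $z_t^i(x)=g^i(\Phi_t(x))-g^i(x)$. The matrix $\nabla g^i$ is symmetric with norm at most 1, so $\|z^i_t\|_4\lesssim\sqrt{td}$. The vector $D^i=D_0^i$ is a linear combination of the $z_t^i$ with $t\le\ell$, and the absolute values of its coefficients sum to at most $2\ell$. Hence
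$$\|D^i\|_4\lesssim\ell^{3/2}\sqrt d,\qquad\|\nabla D^i\|_{\mathrm{op}}\le4\ell.$$

*The nonlinear part.* Let $F^i(x)=U^i(x+D^i)-U^i(x)-\nabla U^i(x)\cdot D^i$, so that $0\le F^i\le\|D^i\|^2/2$. Differentiating gives
$$\nabla U^i(x+D^i)-\nabla U^i(x)=\nabla^2U^i(x)D^i+\nabla F^i-(\nabla D^i)^\top\big\{\nabla U^i(x+D^i)-\nabla U^i(x)\big\}.$$
Tested against $f(x)$, the last two terms contribute $O(\ell^3d)$ and $O(\ell^{5/2}\sqrt d)$. Since $\sum_iD^i=0$, the average over $i$ of the first term is $b^{-1}\sum_i\nabla g^i(x)D^i$.

*The linear part.* Fix $i$ and $t$. Write $y=\Phi_t(x)$, $z=z_t^i(x)$ and $Q=\mathbb E[f(x)\cdot\nabla g^i(x)z]$. The pair $(x,y)$ is exchangeable, so $Q=-\mathbb E[f(y)\cdot\nabla g^i(y)z]$. Adding the two expressions gives
$$2Q=-\mathbb E\big[f(x)\cdot\{\nabla g^i(y)-\nabla g^i(x)\}z\big]-\mathbb E\big[\{f(y)-f(x)\}\cdot\nabla g^i(y)z\big].$$
Because $\nabla g^i$ is symmetric,
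$$\{\nabla g^i(y)-\nabla g^i(x)\}z=\nabla_x\tfrac12\|z\|^2+(\mathrm I-J_t^\top)\nabla g^i(y)z.$$
By (10), $|Q|\lesssim td+t\sqrt{td}+t\sqrt d$.

Summing over the linear combination and adding the nonlinear part, we obtain
$$\big|\mathbb E[f(\mathsf x_0)\cdot\phi_0^0\mid\text{clocks}]\big|\lesssim\ell^2(1+\ell)d.$$
It remains to average over the clocks, using (8) and $h_q\le1$. ∎

*Proof of Theorem 3.* Let $r=1-\gamma m$. We use the decomposition with $\iota=1$, $M=0$ and $\psi_n=-\gamma\sum_{j=0}^{n-1}r^{n-1-j}\phi_j$. Split
$$\phi_j=(\phi_j-\phi_j^0)+a(\mathsf x_j)+\phi'_j,\qquad\phi_j'=\phi_j^0-a(\mathsf x_j).$$
We bound the contribution of each part to $\mathbb E\|\psi_n\|^2$.

*Discretization.* We have $\|\phi_j-\phi_j^0\|\le2\|R_j-\mathsf x_j\|$. By (2), this part contributes $O(\kappa^3\gamma^2d)$.

*Conditional mean.* In $L^2(\pi)$, all the numbers $\langle a,e^{t\mathcal L}a\rangle$ are nonnegative. Therefore
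$$\mathbb E\Big\|\gamma\sum_{j<n}r^{n-1-j}a(\mathsf x_j)\Big\|^2\le\frac{2\gamma^2}{1-r^2}\sum_{l\ge0}r^l\langle a,e^{l\gamma\mathcal L}a\rangle\le\frac2m\Big(\gamma\|a\|^2_{L^2(\pi)}+\langle a,(m-\mathcal L)^{-1}a\rangle\Big).$$
The last step uses the spectral theorem, $r\le e^{-\gamma m}$ and $(1-e^{-s})^{-1}\le1+1/s$. By Lemma 9 and the density of test functions in $H^1$,
$$\langle a,(m-\mathcal L)^{-1}a\rangle=\sup_f\int\big\{2f\cdot a-m\|f\|^2-\|\nabla f\|_{\mathrm F}^2\big\}\mathrm d\pi\lesssim\kappa h_q^4d^2.$$
With (9) and $\gamma\le h_q$, this part contributes $O(\kappa^2h_q^4d^2)$.

*Fluctuation.* Let $\mathcal H_j$ be generated by $(\mathsf X_t)_{t\ge j\gamma}$ and $(B_l,B_l^Y)_{l>j}$. The Markov property gives $\mathbb E[\phi_j'|\mathcal H_j]=0$. For $l>j$, the variable $\phi_l'1\{n_l\ge j\}$ is $\mathcal H_j$-measurable. By Hölder's inequality, (8) and (9),
$$|\mathbb E[\phi_j'\cdot\phi_l']|\le\|\phi_0'\|_4^2\,\mathbb P(n_l<j)^{1/2}\lesssim h_q^3d\,e^{-q(l-j)/4}.$$
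The final bound also holds for $l=j$. Summing, this part contributes $O(\kappa h_q^4d)$.

Return to the original units. We have shown that
$$\mathsf P\lesssim\big(\kappa^4L\gamma^2d+\kappa^3L^3h_q^4d^2\big)/b.$$
Moreover, (9) gives $\mathbb E\|D_j\|^2\lesssim L^2h_q^3d/b$, and (2) gives $[\Upsilon]\lesssim\kappa L^3\gamma^2d/b$. Insert these bounds in (7) and conclude with (6). ∎

## 7 Lower bounds on the bias

The upper bounds in Theorem 4 follow from Theorems 1–3. Indeed, if $b\theta\le1$ then $\theta h^2d\le h^2d/b$. If $b\theta\ge1$ then $h^2d/b\le\theta h^2d\le\theta hd\min\{1,b\theta h\}$. The lower bounds come from three examples.

### 7.1 Gaussian potentials

Let $\epsilon_i=1$ for half of the clients and $\epsilon_i=-1$ for the others. Take
$$U^i(x)=\tfrac12(1+\epsilon_i/2)\|x\|^2+\epsilon_i\,\mathsf a\cdot x.$$
Then $\pi=\mathrm N(0,\mathrm I_d/b)$ and the heterogeneity is $\|\mathsf a\|^2$. FALD with exact gradients iterates i.i.d. strict contractions, so it converges in $W_2$ to a stationary law. We compute under this law.

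The variables $x_k=\bar X_k$ and $y_k=b^{-1}\sum_i\epsilon_iX_k^i$ satisfy
$$x_{k+1}=(1-\gamma)x_k-\tfrac\gamma2y_k+\bar N_{k+1},\qquad y_{k+1}=(1-B_{k+1})\big((1-\gamma)y_k-\tfrac\gamma2x_k-\gamma\mathsf a+N'_{k+1}\big),$$
where $N'$ is centered and independent of $\bar N$. Taking means gives
$$\mathbb Ex=\frac{(1-p)\gamma\,\mathsf a}{2p+\frac32(1-p)\gamma}.$$
With $\|\mathsf a\|^2=\mathsf H$, this proves $\mathrm{Bias}^2\gtrsim h^2\mathsf H$.

Now take $\mathsf a=0$ and let $\sigma=\mathbb E[x\cdot y]$. Stationarity gives
$$\sigma=(1-p)\Big[\big((1-\gamma)^2+\tfrac{\gamma^2}4\big)\sigma-\tfrac\gamma2(1-\gamma)\,\mathbb E\big(\|x\|^2+\|y\|^2\big)\Big],$$
$$(2-\gamma)\,\mathbb E\|x\|^2\ge2d/b-(1-\gamma)\sigma.$$
The first relation implies $-\sigma\gtrsim h\,\mathbb E\|x\|^2$. The second then implies $\|x\|_2-\sqrt{d/b}\gtrsim h\sqrt{d/b}$. Hence $\mathrm{Bias}^2\gtrsim h^2d/b$ for FALD and every $\tau$.

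### 7.2 A jump in the curvature

Take $U^i(x)=\sum_{j=1}^df(x_j)$ with $f(t)=(t^2+t_+^2)/2$. The clients are identical, so the two algorithms coincide. Both $\pi$ and $\tilde\pi$ are product measures, with marginals $\pi^{(1)}\propto e^{-bf}$ and $\tilde\pi^{(1)}\propto e^{-b\tilde f}$. Here
$$\tilde f'(t)-f'(t)=\mathbb E\big(\sqrt{2T}Z-|t|\big)_+\ge0,$$
with $Z$ a scalar standard Gaussian.

Let $s=\sqrt{\theta h}$. Since $p\le1/2$, we have $\mathbb P(2T\ge s^2)\ge1/4$. Hence $\tilde f'-f'\gtrsim s$ on $[-s,s]$. This interval has $\pi^{(1)}$-measure $\gtrsim\min\{1,s\sqrt b\}$, and $\int f'\mathrm d\pi^{(1)}=0$. Therefore
$$\int\tilde f'\,\mathrm d\pi^{(1)}\gtrsim s\min\{1,s\sqrt b\},\qquad\text{while}\qquad\int\tilde f'\,\mathrm d\tilde\pi^{(1)}=0.$$
The function $\tilde f'$ is 2-Lipschitz. Summing over coordinates, we get
$$W_2^2(\tilde\pi,\pi)\gtrsim\theta hd\min\{1,b\theta h\}.\tag{11}$$

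By the second claim of Theorem 1, $\limsup_kW_2^2(\mu_k,\tilde\pi)\lesssim h^2d(\theta+1/b)$. If $b\theta\ge1/c$, this is $O(c)$ times the right side of (11). The triangle inequality then gives
$$\liminf_kW_2^2(\mu_k,\pi)\gtrsim\theta hd\min\{1,b\theta h\}.\tag{12}$$
If $b\theta<1/c$, the right side of (12) is $O(h^2d/b)$, and Section 7.1 applies. This proves parts 1 and 3 of Theorem 4.

**Remark 10.** In this example take $d=1$, $\tau=1$, and let the gradient errors be standard Gaussian variables that do not depend on $x$. Then $\mathsf H=0$ and $\mathsf V_\pi=1/b$. For fixed $\gamma$ and $p$, all bias terms in Theorem 1 of PDM tend to zero as $b\to\infty$.

However, $f'$ is positively homogeneous, so $X_k/\sqrt{1+\gamma/2}$ is FALD with exact gradients and $\tau=(1+\gamma/2)^{-1}$. For this chain $\theta\asymp\gamma$. By (12), and since $\pi$ concentrates at $0$, the squared bias of $\bar X_k$ is $\gtrsim\gamma h=\gamma h\,b\mathsf V_\pi$ for large $b$.

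### 7.3 Oscillating heterogeneity

We prove part 2. Multiply space by $\sqrt b$, so that all clients receive the noise $\sqrt{2\gamma}Z_k$. We take $\bar U=\|\cdot\|^2/2$. Then $\pi$ is standard Gaussian, and $R$ is a Gaussian chain with covariance $(1-\gamma/2)^{-1}\mathrm I_d$. Identical clients already give $W_2\gtrsim\gamma\sqrt d$ in the limit. It remains to obtain $\min\{h^{3/2}\sqrt d,h^2d\}$.

**The potentials.** Write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\Lambda=\sqrt{h(d-1)}$, $K=\max\{\Lambda,K_0\}$ and $\nu=h+1/K_0$, where $K_0$ is a large universal constant. Let $\vartheta_1,\dots,\vartheta_b$ be equally spaced angles on the circle, and define
$$\varphi^i(y)=h\sum_{j=1}^{d-1}\sin\Big(\frac{y_j}{\sqrt h}+\vartheta_i\Big),\qquad U^i(x,y)=\frac{x^2+\|y\|^2}2+\frac{1+\sin(x/K)}8\,\varphi^i(y).$$
We have $\sum_i\varphi^i=0$, $|\varphi^i|\le\Lambda^2$, $\|\nabla\varphi^i\|\le\Lambda$ and $\|\nabla^2\varphi^i\|_{\mathrm{op}}\le1$. Hence $\|g^i\|\le\Lambda$ and $\|\nabla g^i\|_{\mathrm{op}}\le3/8$, so A1 holds. Set $w(y)=(\nabla\varphi^i(y))_i$. Since $b\ge3$,
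$$\langle w(y),w(y')\rangle=\frac h2\sum_j\cos\frac{y_j-y_j'}{\sqrt h}.\tag{13}$$

**A priori bounds.** Write $X_k=(x_k,y_k)$, and let $z_k$ be the $y$-part of $R_k$. We omit terms that vanish as $k\to\infty$. These come from $X_0$ and from the event $\{t_{s_k}<0\}$.

Since $g$ is bounded, $\|X_k^\perp\|\le2\gamma\Lambda(k-s_k)$. Since $\sum_ig^i=0$,
$$\|\bar X_{k+1}-R_{k+1}\|\le(1-\gamma)\|\bar X_k-R_k\|+\gamma\|X_k^\perp\|.$$
Consequently,
$$\|X_k^\perp\|_2+\|X_k-R_k\|_2\lesssim h\Lambda,\qquad\|x_k\|_2\lesssim1+h\Lambda\le\nu K.\tag{14}$$
The event $\{t_k=l\}$ is independent of $\mathcal G_l$. So the same bounds hold for $Y_k-R_{t_k}$ and for the first coordinate of $Y_k$.

The $y$-part of $g^i(x,y)$ is within $|x|\Lambda/K+\|y-z\|$ of $\nabla\varphi^i(z)/8$. Moreover, $\{s_k\le l\}$ is independent of $\mathcal G_l$, and $\gamma\sum_{l<k}\mathbb P(s_k\le l)\le h$. Summing the recursion for $y^\perp$ from time $s_k$ and using (14), we get
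$$\Big\|y_k^\perp+\frac\gamma8\sum_{l=s_k}^{k-1}\{w(z_l)-w(z_{t_l})\}\Big\|_1\lesssim\nu h\Lambda.\tag{15}$$

**The drift of the first coordinate.** We have
$$\mathbb E\bar x_{k+1}=(1-\gamma)\,\mathbb E\bar x_k-\frac\gamma{8K}\,\mathbb EF_k,\qquad F_k=\frac1b\sum_i\cos(x_k^i/K)\,\varphi^i(y_k^i).\tag{16}$$
Using $\sum_i\varphi^i(\bar y_k)=0$, write
$$F_k=\frac1b\sum_i\Big\{\cos\frac{x_k^i}K-\cos\frac{\bar x_k}K\Big\}\varphi^i(y_k^i)+\cos\frac{\bar x_k}K\cdot\frac1b\sum_i\big\{\varphi^i(y_k^i)-\varphi^i(\bar y_k)\big\}.$$
We make three approximations.

- The first term is at most $2\Lambda^2K^{-2}\|x_k^\perp\|\|x_k\|$ in absolute value.
- Replacing $\cos(\bar x_k/K)$ by 1 in the second term costs at most $\Lambda K^{-1}|\bar x_k|\|y_k^\perp\|$.
- The remaining average differs from $\langle w(z_k),y_k^\perp\rangle$ by at most $\|y_k^\perp\|(\|y_k^\perp\|+\|\bar y_k-z_k\|)$.

By (14), each error has expectation $O(\nu h\Lambda^2)$. The chain $z$ is independent of the clocks, so (13) and (15) give
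$$\mathbb EF_k=-\frac{\gamma\Lambda^2}{16}\,\mathbb E\sum_{l=s_k}^{k-1}\{\mathsf c(k-l)-\mathsf c(k-t_l)\}+O(\nu h\Lambda^2),\qquad\mathsf c(n)=\exp\Big(-\frac{1-(1-\gamma)^n}{h(1-\gamma/2)}\Big).$$

The function $\mathsf c$ is decreasing, so every summand is nonnegative. With probability at least $4^{-6}$, both clocks are zero during the last $\lceil2/p\rceil$ steps. On this event, consider the indices with $1\le k-l\le1/p$. There are at least $1/(2p)$ of them, and each satisfies
$$\mathsf c(k-l)-\mathsf c(k-t_l)\ge e^{-1/(1-\gamma/2)}-e^{-(1-e^{-2h})/h}\ge1/5$$
when $h$ is small.

Choosing $K_0$ large and $c$ small, we conclude that $-\mathbb EF_k\gtrsim h\Lambda^2$ for all large $k$. Since $\pi$ is centered, (16) gives
$$\liminf_kW_2(\mu_k,\pi)\ge\liminf_k\mathbb E\bar x_k\gtrsim\frac{h\Lambda^2}K\gtrsim\min\{h^{3/2}\sqrt d,\ h^2d\}.$$
Undoing the scaling divides $W_2^2$ by $b$. This completes the proof of Theorem 4. ∎
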